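# The Price of Contingent Priorities for Students without Siblings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contingent priorities, introduced by Rios, Bobbio, Carvalho and Torrico, favor a student at the school to which her sibling is being assigned. We ask how much they can cost students without siblings. A student's loss is the largest drop, over all $j$, in her probability of obtaining one of her top $j$ schools. We consider markets with one initial priority group and at most $\beta$ additional siblings per student without siblings. The clearinghouse may choose which priorities to honor after seeing the lottery. Under single tie-breaking, as $\beta\to0$, the worst-case average loss is asymptotic to $\sqrt{2\beta}$ for absolute priorities. For partial priorities with individual lotteries and families of size at most $\kappa$, it is asymptotic to $\sqrt{2\beta\kappa/(\kappa+1)}$. The underlying upper bound holds in every finite market. Under multiple tie-breaking with individual lotteries, the worst-case average loss is $1$ for every $\beta>0$, for both types of priority.

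## 1. Introduction

School districts commonly ration seats by combining a lottery with the deferred acceptance algorithm of Gale and Shapley (1962). Many also want children of the same family to attend the same school. When siblings apply in the same year, this calls for a priority that depends on the assignment being computed.

Rios et al. (2024) formalize such *contingent* priorities. A student who earns a seat by lottery may pass a priority to her siblings. The priority is either *absolute*, placing them ahead of everyone without it, or *partial*, lending them her lottery number. In simulations with Chilean data, the authors find that absolute priorities unite many more families, with little effect on the other applicants.

It is not clear when this effect must be small. A displaced student displaces another, so one priority can move a large part of the market. Moreover, the seats that go to siblings are determined after the lottery is drawn, often by an optimization over many stable matchings. They cannot be treated as a fixed reduction in supply.

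Our goals are (i) to determine how much students without siblings can lose, over all preferences and all selections of a stable matching, and (ii) to compare the designs of Rios et al. (2024) on this scale. As in their simulations, all students start in the same priority group.

### 1.1. Contributions

Let $\beta$ bound the number of children beyond the first in each family, summed over families and divided by the number of students without siblings.

**Guarantee.** Under single tie-breaking, the average loss is at most $\sqrt{2\beta}+O(\beta^{3/4}\log(1/\beta))$ as $\beta\to0$. The bound does not depend on preferences, capacities, or the number of schools. It allows any selection made after the draw.

**Exact prices.** We determine the leading constant for each of the following designs. The first three rows are asymptotic as $\beta\to0$, and the last holds for every $\beta>0$.

| Tie-breaking | Priorities | Worst-case average loss |
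|---|---|---|
| Single, individual | Partial, families of size at most $\kappa$ | $\sqrt{2\beta\kappa/(\kappa+1)}$ |
| Single | Absolute | $\sqrt{2\beta}$ |
| Single | Absolute, providers need not earn their seats | $2\sqrt{\beta}$ |
| Multiple | Absolute, or partial with individual lotteries | $1$ |

**Top preferences.** With single tie-breaking, a fixed set of schools and levels, and many students, the loss measured on the top $L$ choices is $O(L\beta\log(1/\beta))$. Statistics on first choices can therefore greatly understate the loss.

### 1.2. Organization

Section 2 reviews related work, and Section 3 presents the model. Sections 4 and 5 treat single and multiple tie-breaking, and Section 6 concludes. The proofs are in the appendices.

## 2. Literature

**Matching with families.** Dur et al. (2022) require siblings to be placed together. Correa et al. (2022) describe the Chilean mechanism, which processes levels in sequence. Rios et al. (2024) study existence, complexity and incentives under contingent priorities, and assess their effect on other students by simulation. Aziz et al. (2026) study the compatibility of fairness and non-wastefulness for families with joint preferences. Closest to our question, Kuno et al. (2026) estimate what a sibling priority in a Japanese daycare market cost households without siblings. We complement these two empirical assessments with worst-case bounds.

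**Tie-breaking.** Ashlagi et al. (2019) and Ashlagi and Nikzad (2020) compare single and multiple tie-breaking under random preferences. Ashlagi et al. (2017) show that a slight shortage of positions sharply worsens the outcome of the long side of a random market. Our example in Section 5 applies their insight, using sibling priorities to create the shortage.

**Serial dictatorship.** With a single lottery and no priorities, deferred acceptance is random serial dictatorship. Che and Kojima (2010) show that in large markets it approaches the eating procedure of Bogomolnaia and Moulin (2001), and Vijaykumar (2021) proves that its cutoffs concentrate. Our examples use this large-market viewpoint. The coupling in Lemma 1 is also standard; see Connor et al. (2026, Lemma 2.3) for a version. These works fix the supply before the draw, whereas our upper bound must cover seats that are reassigned after it.

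## 3. Model

**Students.** A finite set $\mathcal S$ of students is partitioned into a set $\mathcal F$ of families. A student without siblings is a *single*. Let $n\ge1$ be the number of singles and let
$$b=\sum_{f\in\mathcal F}(|f|-1).$$
At most $2b$ students have siblings.

**Schools.** Each student belongs to a level. A *class* $k$ is a pair formed by a school and a level, and has $q_k\ge1$ seats. Each student submits a strict list of acceptable classes at her level. A matching $\mu$ gives each student at most one listed class and respects capacities. It is *non-wasteful* if nobody prefers a class with an empty seat to her assignment.

**Lotteries.** Lottery numbers are uniform on $[0,1]$, and smaller numbers are better. Under *single tie-breaking*, student $s$ has one number $p_s$ for all schools. Under *multiple tie-breaking*, schools draw independently. Lotteries are *individual* if students draw independently. They are at the *family level* if families draw independently and siblings share a number, with ties among them broken separately.

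### 3.1. Contingent Priorities

We restate the definitions of Rios et al. (2024). Given $\mu$, a student *claims* every listed class that she weakly prefers to her assignment. She is *entitled* to class $k$ if she is among its $q_k$ best-numbered claimants.

**Definition 1 (Provider).** A student assigned to school $c$ is a *provider* there if (i) one of her siblings claims a class of $c$, and (ii) she is entitled to her own class. A family's best-numbered provider at $c$ is its *effective* provider.

The clearinghouse *honors* a set of effective providers, which changes the order at each school $c$ as follows.

- **Absolute priorities.** A student is *boosted* if a sibling is an honored provider at $c$, or if she is one herself and has a sibling assigned to $c$. Boosted students precede the others. Each of the two groups is ordered by lottery.
- **Partial priorities.** The worse-numbered siblings of an honored provider at $c$ are *boosted* to the positions immediately behind her, in lottery order.

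**Definition 2 (Stability).** A non-wasteful matching is *soft stable* if, for some honored set, no student both prefers a class to her assignment and precedes one of its occupants. It is *hard stable* if this holds when all effective providers are honored.

Let $\mu^0$ be the outcome of student-proposing deferred acceptance without sibling priorities. It is soft stable, whereas a hard stable matching need not exist. A *soft stable mechanism* is any measurable rule that maps each lottery draw to a soft stable matching. This covers the soft formulations of Rios et al. (2024). It also covers their hard and hybrid formulations, with any soft stable fallback when these are infeasible.

### 3.2. Measuring the Loss

**Definition 3 (Loss).** The *loss* of a single $i$ under a mechanism $\mu$ is
$$\Delta_i=\max_U\big\{\Pr[\mu^0(i)\in U]-\Pr[\mu(i)\in U]\big\},$$
where $U$ ranges over the prefixes of her list, including the empty one. The *average loss* is $\Delta=\frac1n\sum_i\Delta_i$.

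Equivalently, $\Delta_i$ is her largest loss of expected utility over all utilities in $[0,1]$ that weakly decrease along her list and vanish when she is unassigned.

**Example 1.** Let $n$ singles share a list of $n$ one-seat schools, and use a single lottery. One more student lists only the first school, where her sibling has an uncontested seat at another level. Unless she draws the best number, hard absolute priorities make every single worse off. However, each single moves down only one place, and $\Delta=1/(n+1)$. Thus the number of displaced students can be a poor measure of the harm.

## 4. Single Tie-Breaking

### 4.1. A Guarantee for Every Market

**Theorem 1.** *Consider single tie-breaking and a market with $b\le\beta n$, where $\beta>0$. Let $\gamma=1$ for absolute priorities, with individual or family lotteries. Let $\gamma=\kappa/(\kappa+1)$ for partial priorities with individual lotteries and families of size at most $\kappa$. For every soft stable mechanism and every $\lambda\in(0,1]$,*
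$$\Delta\le\Big(1+\frac\lambda4\Big)\sqrt{2\gamma\beta}+\beta+\frac\beta\lambda\Big(1+\ln\Big(3+\frac1\beta\Big)\Big).$$

For small $\beta$, the choice $\lambda=\beta^{1/4}$ gives $\Delta\le\sqrt{2\gamma\beta}+O(\beta^{3/4}\log(1/\beta))$.

The proof compares a soft stable matching with a serial dictatorship in which at most $b$ extra seats are picked. Apart from $b$ students, each harmed single misses her preferred schools by some margin in lottery numbers, and these margins sum to at most $b$. Many narrow misses are unlikely. They are so unlikely that we can rule them out simultaneously for all ways of placing the extra picks.

### 4.2. Absolute vs. Partial Priorities

Let $\Lambda(\beta)$ be the supremum of $\Delta$ over soft stable mechanisms and over markets with $b\le\beta n$ and families of size at most $\kappa$.

**Theorem 2.** *Fix $\kappa\ge2$ and consider single tie-breaking. As $\beta\to0$:*

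*(a) For absolute priorities, with individual or family lotteries, $\Lambda(\beta)=(1+o(1))\sqrt{2\beta}$. The lower bound holds in markets with two levels and families of size at most two, in which every draw has exactly one hard stable matching.*

*(b) For partial priorities with individual lotteries, $\Lambda(\beta)=(1+o(1))\sqrt{2\beta\kappa/(\kappa+1)}$.*

The total loss can thus be of order $\sqrt{bn}$, although only $b$ seats are taken out of lottery order. For two-child families, partial priorities reduce the worst case by the factor $\sqrt{2/3}$, or about 18%. With family lotteries, partial priorities coincide with ordinary stability (Rios et al. 2024) and cost nothing.

Rios et al. (2024) impose condition (ii) of Definition 1 so that siblings cannot vouch for each other when neither has earned a seat. We can quantify its value to singles.

**Proposition 1.** *In the setting of Theorem 2(a), removing condition (ii) from Definition 1 gives $\Lambda(\beta)=(1+o(1))\,2\sqrt\beta$.*

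### 4.3. Top Preferences

Let $\Delta^L$ be the average loss when Definition 3 is restricted to prefixes of length at most $L$.

**Theorem 3.** *Fix $\beta>0$, $L\ge1$ and the set of classes. Consider markets with $n\to\infty$ and $b\le\beta n$, with arbitrary lists and capacities. Under single tie-breaking and either type of priority, every soft stable mechanism satisfies*
$$\Delta^L\le2\beta+6L\beta\ln(1+1/\beta)+o(1).$$

In such markets, short lists guarantee a loss that is nearly linear in $\beta$. With long lists, the loss in first choices remains nearly linear even when $\Delta$ is of order $\sqrt\beta$.

## 5. Multiple Tie-Breaking

The Chilean system draws a separate lottery for each school. Under this rule, the scarcity of siblings gives no protection in the worst case.

**Theorem 4.** *Consider multiple tie-breaking, with either absolute priorities (individual or family lotteries) or partial priorities (individual lotteries). For every $\varepsilon>0$ there is an integer $m$ with the following property. For all large $n$, some market with $n$ singles and $m$ two-child families has a hard stable matching for every draw, and every mechanism selecting one has $\Delta\ge1-\varepsilon$. Hence $\Lambda(\beta)=1$ for all $\beta>0$ and $\kappa\ge2$.*

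## 6. Conclusions

When siblings are rare, the tie-breaking rule matters more for the worst-case protection of singles than the form of the priority. Partial priorities and the entitlement condition each improve a constant. A single lottery determines whether the loss vanishes at all.

These are worst-case statements, and they do not contradict the simulations of Rios et al. (2024). Their regional instance has $b/n\approx0.19$, which is too large for our bounds to be numerically informative. We leave open the case of several initial priority groups, the tightness of Theorem 3, and whether hard priorities alone attain the constant in Theorem 2(b).

## Appendix A. Appendix to Section 4.1

### A.1. Technical Lemmas

For $r\in\mathbb Z_+^{\mathcal S}$, define *run $r$* as follows. Students move in lottery order, with $s$ moving at *time* $p_s$. She takes one seat from each of her $r_s$ favorite classes that still have seats, or from all such listed classes if there are fewer. Run $\mathbf 1$ is serial dictatorship and produces $\mu^0$. Let
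$$\mathcal R=\Big\{r\ge\mathbf 1:\ \sum_s(r_s-1)\le b\Big\}.$$

**Lemma 1.** *Consider two runs with the same lottery, where the second has weakly smaller capacities and a weakly larger vector $r$.*

*(i) At all times, every class has weakly fewer seats left in the second run.*

*(ii) If the first is run $\mathbf 1$, the difference in the total number of seats left grows by at most $r_s-1$ when $s$ moves.*

*(iii) If both are serial dictatorships and the capacities differ by one seat, the number of students assigned differently is at most the number of classes.*

*Proof.* For (i), use induction on the moves. Suppose $s$ takes class $k$ in the first run. In the second run, either $k$ is already exhausted, or she takes it as well, since she has weakly fewer classes available and weakly more picks.

For (ii), she takes at most $r_s$ seats in the second run. If she takes any, then by (i) she takes one in the first.

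For (iii), parts (i) and (ii) show that the first run has at most one additional seat at any time. A student is assigned differently only if she takes that seat in a class exhausted in the second run. That class is then exhausted in both runs, so this happens at most once per class. ∎

**Lemma 2.** *For every soft stable $\mu$ there are $r\in\mathcal R$ and a set $E$ of at most $b$ students such that:*

*(i) If $s\notin E$, every class that $s$ prefers to $\mu(s)$ is exhausted before she moves in run $r$.*

*(ii) The quantity $W=\sum_s(r_s-1)(1-p_s)$ is at most $b$. Under partial priorities,*
$$W\le\sum_{f\in\mathcal F}(|f|-1)\big(1-\min_{s\in f}p_s\big).$$

*Proof.* Call a student a *jumper* if she occupies a class to which she is not entitled. Call $(s,k)$ a *denial* if $s$ is entitled to $k$ but is not assigned to it. By non-wastefulness, each class has as many occupants as entitled students. It therefore has as many denials as jumpers.

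A jumper has a worse number than a student denied at her class, yet precedes that student by stability. So the jumper is boosted. Her family then contains a provider, who is not a jumper by Definition 1(ii). Hence there are at most $b$ jumpers and at most $b$ denials. Let $E$ be the set of students with a denial.

Let $\hat r_s$ be the number of classes to which $s$ is entitled. We show by induction that she takes exactly these classes in run $\hat r$. When $s$ moves, class $k$ has a seat left if and only if it has fewer than $q_k$ earlier claimants. The classes she claims form a prefix of her list, and the available ones in this prefix are precisely those to which she is entitled. This completes the induction.

Set $r_s=\max\{\hat r_s,1\}$. Then $r_s-1$ is at most the number of denials of $s$, so $r\in\mathcal R$ and $W\le b$. A student $s\notin E$ is entitled to no class that she prefers to $\mu(s)$. These classes are exhausted before she moves in run $\hat r$, and hence in run $r$ by Lemma 1(i).

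Finally, consider partial priorities, and pair the denials with the jumpers within each class. The jumper paired with $(s,k)$ precedes $s$, so her family $f$ contains a number at most $p_s$. Thus $1-p_s\le1-\min_{s'\in f}p_{s'}$. Summing over denials proves (ii), since $f$ has at most $|f|-1$ jumpers. ∎

For each single $i$ with $\Delta_i>0$, fix a prefix $U_i$ attaining $\Delta_i$. Below, $i$ ranges over these singles. Let $T_i^r$ be the time at which the last seat in $U_i$ is taken in run $r$, or $\infty$ if this never happens.

**Lemma 3.** *Fix $r$, a set $I$ of these singles, and the numbers of all students outside $I$. Let $g\ge0$ be measurable and vanish on $[-\infty,0]$. Then*
$$\mathbb E\prod_{i\in I}g(p_i-T_i^r)\le\Big(\int_0^\infty g\Big)^{|I|}.$$

*Proof.* We use induction on $|I|$, the empty case being trivial. Perform run $r$ with $I$ deleted, and let $\theta_i$ be the time at which $U_i$ is exhausted. These times are constants. Choose $j\in I$ minimizing $\theta_j$.

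Suppose the product is nonzero, and let $i$ be the first member of $I$ to move. Then $T_i^r<p_i$, and the two runs agree before $p_i$. Hence $\theta_j\le\theta_i=T_i^r<p_i$, which gives $T_j^r=\theta_j$. The product is therefore always at most
$$g(p_j-\theta_j)\prod_{i\in I\setminus\{j\}}g(p_i-T_i^r).$$
Condition on $p_j$, apply the induction hypothesis to $I\setminus\{j\}$, and integrate over $p_j$. ∎

### A.2. Proof of Theorem 1

If $b=0$, then $\mu=\mu^0$, so assume $b\ge1$. Let $H$ count the singles with $\mu^0(i)\in U_i$ and $\mu(i)\notin U_i$. Then $n\Delta\le\mathbb EH$.

For each draw, take $r$ and $W$ from Lemma 2, and let
$$X=\{i:\ \mu^0(i)\in U_i,\ T_i^r<p_i\}.$$
Lemma 2(i) gives $H\le b+|X|$. Lemma 2(ii) gives $\mathbb EW\le\gamma b$, because the minimum of $|f|$ independent numbers has mean $1/(|f|+1)$.

**The margins have a small sum.** Fix a time $x$. Each $i\in X$ with $T_i^r\le x<p_i$ takes, in run $\mathbf 1$ and after time $x$, a seat in a class that run $r$ has exhausted by time $x$. By Lemma 1, there are at most $\sum_{s:p_s\le x}(r_s-1)$ such seats. Integrating over $x\in[0,1]$ gives
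$$\sum_{i\in X}(p_i-T_i^r)\le W.\tag{1}$$

Fix $a>0$. Let $\phi(z)=\max\{1-z/a,0\}$ for $z>0$, and $\phi(z)=0$ otherwise. For $r'\in\mathcal R$, put $Z_{r'}=\sum_i\phi(p_i-T_i^{r'})$. Since $1\le\phi(z)+z/a$ for $z>0$, inequality (1) yields
$$H\le b+\frac Wa+\max_{r'\in\mathcal R}Z_{r'}.\tag{2}$$

**Small margins are rare.** Let $g=e^{\lambda\phi}-1$. Then $\int_0^\infty g=a\lambda\psi$, where
$$\psi=\frac{e^\lambda-1-\lambda}{\lambda^2}\le\frac12+\frac\lambda4 .$$
For a fixed $r'$, expanding the product and applying Lemma 3 gives
$$\mathbb E\,e^{\lambda Z_{r'}}=\mathbb E\prod_i\big(1+g(p_i-T_i^{r'})\big)\le(1+a\lambda\psi)^n\le e^{na\lambda\psi}.$$
By Jensen's inequality,
$$\mathbb E\max_{r'}Z_{r'}\le\frac1\lambda\ln\sum_{r'}\mathbb E\,e^{\lambda Z_{r'}}\le na\psi+\frac{\ln|\mathcal R|}\lambda .$$
Since $|\mathcal S|\le n+2b$,
$$\ln|\mathcal R|=\ln\binom{|\mathcal S|+b}{b}\le b\big(1+\ln(3+n/b)\big)\le\beta n\big(1+\ln(3+1/\beta)\big).$$
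The last step uses that the preceding expression increases with $b$.

Take expectations in (2) and choose $a=\sqrt{\gamma b/(n\psi)}$. Then
$$\gamma b/a+na\psi=2\sqrt{\gamma bn\psi}\le(1+\lambda/4)\sqrt{2\gamma bn}.$$
Dividing by $n$ proves the theorem. ∎

## Appendix B. Appendix to Section 4.2

We specify populations and capacities by rational *masses*. These are multiplied by a scale $m\to\infty$ that clears all denominators.

In any soft stable matching, singles are never boosted. Their assignment is therefore the serial dictatorship among singles on the seats not held by students with siblings. We first build a market of singles that is very sensitive to one capacity.

### B.1. A Sensitive Market

**Lemma 4.** *Fix rationals $0<\eta<\theta<1$ and $h>0$. For every sufficiently small $D$ with $1/D$ an integer, there is a one-level market of singles, called a band, with a distinguished class, called its inlet, such that:*

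*(i) Its students are couriers, of mass $h/\eta$, and residents, of mass $R=(2+o(1))h(1-\theta)/D^2$ as $D\to0$. Couriers rank the inlet first, and residents do not list it.*

*(ii) Suppose serial dictatorship is run with two inlet capacities, possibly dependent on the draw, whose masses converge in probability to $\theta h/\eta$ and $\theta h/\eta-h$. Then the residents' losses from the first run to the second sum to at least $(RD-o(1))m$ as $m\to\infty$.*

*Proof.* We give each class an *old* and a *new* cutoff. Under either set of cutoffs, a student demands her best class whose cutoff is at least her number. We will arrange that every class other than the inlet has the same expected demand under both sets. This common value is its capacity.

Let $w=D^{-2}$, $\sigma=D^3$, $A=\lfloor(1-\theta-D)/\sigma\rfloor$ and $x_u=\theta+u\sigma$. The classes are as follows.

| Class | Old cutoff | New cutoff |
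|---|---|---|
| Inlet | $\theta$ | $\theta-\eta$ |
| $P_a$, for $0\le a<A$ | $x_a$ | $x_a$ |
| $(u,v)$, for $0\le v<A$ and $v<u\le v+w$ | $x_u$ | $x_v$ |

For $0\le a<A$, residents of type $a$ have mass $\sigma$ and the list
$$P_a,\quad(a+1,a),\dots,(a+w,a),\quad(a+w,a+1),\dots,(a+w,a+w-1),$$
with nonexistent classes omitted.

Under the old cutoffs, type $a$ demands $(u,a)$ when its number lies in $(x_{u-1},x_u]$, and demands nothing in the last block. Each class $(u,v)$ thus has resident demand $\sigma^2$.

Under the new cutoffs, type $a$ demands nothing in the middle block, and demands $(a+w,v)$ when its number lies in $(x_{v-1},x_v]$. Each class $(u,v)$ again has resident demand $\sigma^2$, unless $u<w$ or $u=v+w$. In those cases its resident demand is zero.

For each of these $w(w-1)/2+A$ exceptional classes, add couriers of mass
$$c_{uv}=\frac{\sigma^2}{\eta-(x_u-x_v)},$$
who list the inlet and then $(u,v)$. Their demand for $(u,v)$ rises from $c_{uv}(x_u-\theta)$ to $c_{uv}(x_v-\theta+\eta)$. The increase is exactly $\sigma^2$, as required.

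Since $x_u-x_v\le D$, the total courier mass $c$ satisfies $c\eta=(1+o(1))D^2/2$. The resident mass is $A\sigma=1-\theta-o(1)$. Multiplying all masses by $h/(c\eta)$ gives (i). The expected demands for the inlet become $\theta h/\eta$ and $\theta h/\eta-h$.

For (ii), assigning each student her demand is the same as running serial dictatorship with capacities equal to the realized demands. Indeed, all students demanding a class that she prefers have moved before her. By the law of large numbers, the realized demands differ from the actual capacities by $o(m)$ in probability. The number of classes is fixed, so by Lemma 1(iii) all but $o(m)$ students, in expectation, receive their demand. A resident of type $a$ demands one of her first $w+1$ classes with probability $x_{a+w}$ under the old cutoffs and $x_a$ under the new ones. The difference is $w\sigma=D$. ∎

Each construction below consists of bands with parameters $(\theta_t,h_t)$, families with $b=b_0m$, and possibly further singles whose mass does not depend on $D$. Suppose that, for each band, the inlet seats left to singles under $\mu^0$ and $\mu$ are as in Lemma 4(ii). Put
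$$\rho=\frac1{b_0}\sum_th_t(1-\theta_t).$$
As $D\to0$, residents make up a fraction $1-o(1)$ of the singles, and $b/n=(1+o(1))D^2/(2\rho)$. For large $m$, we have $\Delta\ge(1-o(1))D$. Choosing the largest admissible $D$ with $b/n\le\beta$ gives
$$\liminf_{\beta\to0}\ \Lambda(\beta)/\sqrt{2\beta}\ \ge\ \sqrt\rho.\tag{3}$$

### B.2. Proof of Theorem 2(a)

The upper bound follows from Theorem 1. For the lower bound, take one band with $\theta=2\eta$ and $h=1-\theta$, and give its inlet capacity $\theta(h/\eta+1)$, which exceeds $1$. Add a unit mass of two-child families. One child lists only the inlet. The other lists only a class of the same school at a second level, which has capacity $1$.

Under $\mu^0$, the inlet fills at time $\theta+o(1)$, so couriers hold a mass $\theta h/\eta+o(1)$ of its seats.

In a hard stable matching, all second-level children are assigned and entitled. All their siblings are therefore boosted and admitted. The singles then follow serial dictatorship, so there is exactly one hard stable matching. Couriers are left with capacity $\theta(h/\eta+1)-1=\theta h/\eta-h$.

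Thus (3) holds with $\rho=(1-\theta)^2$. Let $\eta\to0$. ∎

### B.3. Proof of Theorem 2(b)

The upper bound again follows from Theorem 1. For the lower bound, fix an integer $J\ge2$ and a positive rational $\eta<1/(4J)$, and write $\tau_j=j/J$.

**Construction.** Take a unit mass of families with one child at each level $1,\dots,\kappa$. For each *stage* $j=1,\dots,J-1$ and each level $\ell$, create a school $c_{j\ell}$ with the following classes.

- Its class at level $\ell$ is a *gate*. It has capacity $2\tau_j/\eta$, and a mass $2/\eta$ of singles list only this class.
- Each of its other $\kappa-1$ classes is the inlet of a separate band. The inlet has capacity $\theta_jh_j/\eta$, where
$$\theta_j=\tau_j-\eta,\qquad h_j=(1/J-4\eta)(1-\tau_j-\eta)^{\kappa-1}.$$

The child at level $\ell$ lists all these schools in order of stage. Within stage $j$, she puts $c_{j\ell}$ first.

Say that a family has *type* $(j,\ell)$ if its level-$\ell$ child has a number in $(\tau_{j-1}+\eta,\ \tau_j-3\eta)$ and all its other children have numbers above $\tau_j+\eta$. A family has at most one type, and has type $(j,\ell)$ with probability $h_j$. Call the level-$\ell$ child its *leader* and the others its *followers*.

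The mechanism seats the followers of type $(j,\ell)$ at $c_{j\ell}$. It then runs serial dictatorship for everyone else on the remaining seats. If this does not produce a soft stable matching, it returns $\mu^0$.

**Exhaustion times.** The following statements hold with probability tending to one as $m\to\infty$, both for $\mu^0$ and for this serial dictatorship.

Only a unit mass of family members list any given gate. A gate of stage $j$ is therefore exhausted between times $\tau_j-\eta/2-o(1)$ and $\tau_j+o(1)$. Couriers alone exhaust an inlet of that stage by time $\tau_j-\eta+o(1)$. Hence no family member takes an inlet on her own move: while it has seats, so does her gate in that stage, which she prefers.

It follows that couriers have the whole inlet under $\mu^0$, and lose a mass $h_j+o(1)$ of it to followers under the mechanism. In the latter case, the inlet is exhausted at time $\tau_j-2\eta+o(1)$.

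**Stability.** A leader of type $(j,\ell)$ finds all earlier stages exhausted and takes her gate at $c_{j\ell}$. Any student who prefers a class to her assignment has a number beyond the exhaustion time of that class. For followers this holds because their numbers exceed $\tau_j+\eta$, and for everyone else it holds by serial dictatorship. Thus the matching is non-wasteful. Gates contain no followers, so every leader is entitled to her gate and is an effective provider.

Honor exactly the leaders. Then nobody is boosted at a class she prefers to her assignment. Each follower inherits a number below $\tau_j-3\eta$, which is earlier than the exhaustion time of her inlet. Every other occupant moved no later than the exhaustion time of her class. The matching is therefore soft stable, and the fallback has vanishing probability.

We may now apply (3). Here $b_0=\kappa-1$ and each stage has $\kappa(\kappa-1)$ bands, so
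$$\rho=\kappa\sum_{j=1}^{J-1}h_j(1-\theta_j).$$
Letting $\eta\to0$ and then $J\to\infty$ gives $\rho\to\kappa\int_0^1(1-x)^\kappa\,dx=\kappa/(\kappa+1)$. ∎

### B.4. Proof of Proposition 1

Without condition (ii), every jumper is still boosted and so has a sibling. There are thus at most $2b$ jumpers. Appendix A applies with $2b$ and $2\beta$ in place of $b$ and $\beta$, which gives the upper bound.

For the lower bound, take one band with $\theta=2\eta$, $h=2(1-\theta)$ and inlet capacity $\theta(h/\eta+2)$. Add a unit mass of two-child families in which both children list only the inlet. Under $\mu^0$, couriers hold a mass $\theta h/\eta+o(1)$ of its seats.

Now seat all siblings at the inlet and run serial dictatorship for the singles. Without condition (ii), all siblings are boosted, so this matching is hard stable. It leaves capacity $\theta h/\eta-h$ to the couriers. Hence (3) holds with $\rho=2(1-\theta)^2$. Let $\eta\to0$. ∎

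## Appendix C. Appendix to Section 4.3

*Proof of Theorem 3.* For each single, fix a maximizing prefix of length at most $L$. Group the singles by list and prefix; the number of groups is bounded. By the Dvoretzky–Kiefer–Wolfowitz inequality, the number of members of a group with lottery numbers in an interval equals the group size times the interval's length, up to an error whose supremum over intervals has expectation $O(\sqrt n)$. We write $\xi$ for any error term with $\mathbb E|\xi|=O(\sqrt n)$.

Fix a draw and take $r$ from Lemma 2. Let $t_k\ge t'_k$ be the exhaustion times of class $k$ in runs $\mathbf 1$ and $r$, each set to $1$ if the class is never exhausted. For a single with list $k_1,k_2,\dots$, define
$$u_j=\max_{j'\le j}t_{k_{j'}},\qquad v_j=\max_{j'\le j}t'_{k_{j'}},\qquad d_j=u_j-v_j\ge0,$$
with $u_0=v_0=0$. Her favorite available class is $k_j$ when her number lies in $(u_{j-1},u_j]$ in run $\mathbf 1$, and when it lies in $(v_{j-1},v_j]$ in run $r$. Let $D_i$ be the value of $d_j$ at the end of single $i$'s chosen prefix. By Lemma 2(i), the number $H$ of singles who lose their prefix satisfies
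$$H\le b+\sum_iD_i+\xi.\tag{4}$$

Let $\varphi(z)=\ln(1+z/\beta)$, and give class $k$ the weight $\omega_k=\varphi(t_k-t'_k)\le\varphi(1)$. A class of positive weight is exhausted in run $r$. All but at most $3b$ of the picks in that run are first picks of singles. Comparing the total weight of the singles' first picks in the two runs gives
$$\sum_i\sum_j\omega_{k_j}(d_j-d_{j-1})\le3b\,\varphi(1)+\xi,\tag{5}$$
where the inner sum runs along the list of $i$.

If $d_j>d_{j-1}$, then $u_j=t_{k_j}$, and so $d_j\le t_{k_j}-t'_{k_j}$. If $d_j<d_{j-1}$, then $v_j=t'_{k_j}$, and so $d_j\ge t_{k_j}-t'_{k_j}$. In all cases,
$$\omega_{k_j}(d_j-d_{j-1})\ge\varphi(d_j)(d_j-d_{j-1}).$$
Let $\Phi(z)=\int_0^z\varphi$, $x=d_{j-1}+\beta$ and $y=d_j+\beta$. The standard comparison of relative entropy with Hellinger distance gives
$$\varphi(d_j)(d_j-d_{j-1})-\Phi(d_j)+\Phi(d_{j-1})=x\ln\frac xy+y-x\ge(\sqrt y-\sqrt x)^2,$$
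as follows from $\ln\sqrt{y/x}\le\sqrt{y/x}-1$.

The terms in $\Phi$ telescope to a nonnegative number. Applying Cauchy–Schwarz to the at most $L$ terms of the prefix, the inner sum in (5) is at least
$$\frac{(\sqrt{D_i+\beta}-\sqrt\beta)^2}{L}\ge\frac{D_i-\beta}{2L}.$$
Hence $\sum_iD_i\le\beta n+6Lb\,\varphi(1)+\xi$. Substitute this into (4), take expectations, and divide by $n$. ∎

## Appendix D. Appendix to Section 5

*Proof of Theorem 4.* School $G$ has $m$ seats at each of two levels. Each of $m$ families has one child at each level, and both children list only $G$. All other students and schools are at level 1:

- a school $B$ with $\lceil0.55m\rceil$ seats, and $N=n-m$ one-seat schools;
- $m$ singles who list $G$, then $B$, and then all one-seat schools;
- $N$ singles, called *locals*, who list all one-seat schools and have distinct first choices.

In the next two paragraphs, "with high probability" refers to $m\to\infty$. The events depend only on the lottery of $G$, so the estimates are uniform in $N$.

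Under $\mu^0$, school $G$ rejects $(1/2+o(1))m$ singles with high probability. They all fit in $B$, and every local obtains her first choice.

Under hard priorities, all level-2 children are assigned to $G$ and entitled. The order at its level-1 class is therefore determined by the draw, and deferred acceptance with this order gives a hard stable matching. With absolute priorities, $G$ rejects all $m$ singles. With partial priorities, each level-1 sibling uses the better of two independent numbers. The cutoff then converges to the solution of $t+(2t-t^2)=1$ in $[0,1]$, which is $(3-\sqrt5)/2<0.39$. In both cases, with high probability, $G$ rejects more than $0.61m$ singles. Every hard stable matching then leaves unassigned at least $z=\lfloor0.05m\rfloor$ students who list all one-seat schools.

A local who keeps her first choice must beat all these students in that school's lottery. Fix a set of $z$ singles. The locals outside the set beat all its members at their first choices independently, each with probability $1/(z+1)$. By Hoeffding's inequality, more than $N/(z+1)+N^{2/3}$ of them do so with probability at most $\exp(-2N^{1/3})$. There are at most $n^z$ such sets. For fixed $m$, with probability tending to one as $N\to\infty$, none of them exceeds this bound.

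Thus the expected fraction of locals who obtain their first choice is at least $1-o_m(1)$ under $\mu^0$. Under any hard stable mechanism, it is at most $1/(z+1)+o_m(1)+o_N(1)$. Choosing $m$ large and then $n$ large gives $\Delta\ge1-\varepsilon$. ∎
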